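# Exact Equilibria under Every Gaussian Prior from Subexponentially Many Noise-Free Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a black-box objective on a combinatorial space cannot be optimized globally, a natural target is an *equilibrium*: a point that no change of a single variable improves. Bal et al. (2025) bound the cost of reaching an approximate equilibrium under a Gaussian process prior. Their bound depends on the kernel and can exceed the size of the domain. Without a prior, an exact equilibrium on $\{0,1\}^n$ costs about $2^{n/2}$ evaluations.

We prove that Gaussianity alone removes this exponential barrier. Under every Gaussian prior, with arbitrary known mean and kernel, an exact equilibrium on $\{0,1\}^n$ can be found with $\exp(O(\sqrt{n\log n}))$ noise-free evaluations in expectation. The result counts evaluations and does not restrict computation. Conversely, some centered Gaussian priors, including RBF kernels on specially constructed embeddings, require $\exp(\Omega(n^{1/16}))$ evaluations. The worst-case cost over Gaussian priors is therefore stretched-exponential, with an exponent between $1/16$ and $1/2$.

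## 1 Introduction

A protein of length $n$ over $d$ amino acids has $d^n$ variants, and each fitness measurement takes an experiment. Bayesian optimization (BO) approaches such problems by placing a Gaussian process (GP) prior on the unknown objective. The global optimum is usually out of reach, so Bal et al. (2025) treat the sites as players with a common payoff and look for a Nash equilibrium. Their method, GameOpt, reaches an $\epsilon$-approximate equilibrium from $T$ noisy evaluations once $T\gtrsim\beta_T\gamma_T/\epsilon^2$. Here $\beta_T$ is a confidence parameter and $\gamma_T$ is the maximum information gain of the kernel.

Under the same condition, GP-UCB finds a globally $\epsilon$-optimal point (Srinivas et al., 2010). The guarantee therefore shows no saving in evaluations, the resource that BO is meant to conserve. For the identity kernel, $\gamma_T$ grows linearly until $T=d^n$.

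We ask how many evaluations an equilibrium needs when we assume only that the prior is Gaussian. For unrestricted objectives on $\{0,1\}^n$, about $2^{n/2}$ evaluations are necessary even without noise (Aldous, 1983; Zhang, 2009). By the minimax principle, some prior is that hard. Gaussian priors have exponentially many parameters and can involve exponentially many scales, so one might expect them to be equally hard. We show that they are much easier, although they can still be superpolynomially hard.

**Contributions.** All results concern noise-free evaluations and unrestricted computation.

- We introduce Ratchet, a policy that finds an **exact** equilibrium under **any** known Gaussian prior. On $N$ points with at most $\Delta$ neighbors each, its expected cost is $\Delta\exp(O(\sqrt{\log N\log\log N}))$. The bound does not depend on the mean, the kernel, or a numerical precision (Theorem 4.1).
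- The guarantee tolerates misspecification. If the objective has law $P$ and the policy assumes the Gaussian law $G$, the bound grows by a factor $1+\mathrm{KL}(P\|G)$.
- We construct centered Gaussian priors on $[d]^n$ that require $\exp(\Omega(n^{1/16}))$ evaluations (Theorem 4.2). For variances at most one and small $\epsilon\ge\exp(-cn^{1/16})$, the construction also forces $\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$ evaluations for an $\epsilon$-approximate equilibrium.

## 2 Problem Statement and Background

**Problem statement.** Let $\mathcal X$ be a set of $N$ points. Each $x$ has a known set $\Gamma(x)\subseteq\mathcal X$ of at most $\Delta$ neighbors, where $\Delta\ge1$. The main example is $\mathcal X=[d]^n$ with single-site changes, so that $\Delta=n(d-1)$.

A *policy* chooses points sequentially, possibly at random, observes the objective $f:\mathcal X\to\mathbb R$ exactly at each, and returns a point. Its *cost* is the number of evaluations. It has *budget* $B$ if its cost never exceeds $B$.

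**Definition 2.1 (Equilibrium).** A point $x$ is an *$\epsilon$-equilibrium* if $f(y)\le f(x)+\epsilon$ for all $y\in\Gamma(x)$. It is an *exact equilibrium* if this holds with $\epsilon=0$. For $W\subseteq\mathcal X$, a *$W$-equilibrium* is a point $x\in W$ with $f(y)\le f(x)$ for all $y\in\Gamma(x)\cap W$.

**Gaussian processes.** A Gaussian prior is a possibly singular law $\mathcal N(\mu,k)$ on $\mathbb R^{\mathcal X}$. We use three standard facts.

- **(G1)** After adaptively chosen exact evaluations, the posterior is Gaussian. Its covariance depends only on the evaluated points.
- **(G2)** If $Z\sim\mathcal N(m,\sigma^2)$ and $t>0$, then $\Pr(|Z-m|>t\sigma)\le e^{-t^2/2}$ and $\Pr(|Z|<t\sigma)\le t$.
- **(G3)** For centered, jointly Gaussian variables of unit variance, increasing the correlations cannot decrease $\Pr(\max_jZ_j\le t)$ (Slepian, 1962).

**Kernel-free baselines.** Random sampling followed by best responses finds an exact equilibrium of any objective at expected cost $O(\sqrt{N\Delta})$ (Aldous, 1983; Aaronson, 2006). For a centered Gaussian prior with variances at most one, $\mathbb E\max f\le\sqrt{2\ln N}$. Best responses therefore reach an $\epsilon$-equilibrium at expected cost

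$$O\big(\Delta(1+\sqrt{\ln N}/\epsilon)\big).\tag{1}$$

## 3 Ratchet algorithm

Ratchet is recursive. A few evaluations first leave each relevant point strongly correlated with only a small part of the domain. The policy then solves the problem on such small parts, enlarging them whenever a solution has a better neighbor outside.

Suppose this search keeps escaping. It then produces many weakly correlated improvements, and one of them is likely to survive a slight resampling of the objective. By repeating this, a policy could carry a high value from a landscape it has invented to the true one. In the invented landscape it can condition on a lucky start at no cost. It would then outperform the best policy with the same budget, which is impossible. So the search must sometimes stop, and it stops only at an equilibrium.

**Parameters.** We assume that $N$ exceeds an absolute constant, and set

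$$L=\lceil\ln N\rceil,\quad \beta=4\sqrt L,\quad \rho=1-\beta^{-2},\quad H=16L^2,\quad R=L^3,\quad M=e^{\sqrt{L\ln L}}.$$

These stay fixed throughout the recursion.

**Definition 3.1.** Let $Q(s)$ be the least budget with the following property. For every $W\subseteq\mathcal X$ with $|W|\le s$, every Gaussian law on $\mathbb R^W$ and every $z\in W$, some policy with that budget returns a $W$-equilibrium of value at least $f(z)$ with probability at least $1-1/N$. We denote such a policy by $\mathrm{Solve}(W,z)$.

Exhaustive search gives $Q(s)\le s$. For a fixed budget, backward induction gives an optimal policy that is measurable in the prior mean, so Solve can be called on random posteriors.

Algorithm 1 makes one attempt on a set of size $s>M$. It uses

$$b=\lceil s/M\rceil,\qquad B=HR\big(Q(s/\sqrt M)+\Delta+2\big).$$

> **Algorithm 1: Ratchet$(W,z)$**
>
> 1. Run Pin to obtain sets $F,C$, a level $\tau$, and the posterior $\mathcal N(m,\Sigma)$ on $U=F\cup C$. Give up if $|C|>b$.
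> 2. Choose a policy $\mathcal A$ of budget $B$ whose median value under $\mathcal N(m,\Sigma)$ is nearly maximal, as specified in Appendix A.2.
> 3. Draw $t$ uniformly from $\{0,\dots,H-1\}$ and set $h_t=f|_U$. For $i=t,\dots,1$, define $h_{i-1}=m+\rho(h_i-m)+\sqrt{1-\rho^2}\,g_i'$, using private independent samples $g_i'\sim\mathcal N(0,\Sigma)$.
> 4. Run $\mathcal A$ on $h_0$ to obtain $x_0$.
> 5. For $i=0,\dots,t-1$, run Explore$(h_i,x_i)$. Give up if it halts. Otherwise let $x_{i+1}$ maximize $h_{i+1}$ over the returned list.
> 6. Run Explore$(h_t,x_t)$. If it halts at a point, return that point. Otherwise give up.

Evaluating any $h_i$ at a point takes one evaluation of $f$ at that point.

### 3.1 Subroutines

**Pinning.** Let $\mathrm{dist}(x,y)$ be the prior standard deviation of $f(x)-f(y)$. Let $r(y)$ be the least radius at which the closed ball around $y$ contains at least $b$ points of $W$.

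For a set $S$ of evaluation points, write $\sigma(y)$ for the posterior standard deviation. Call $y$ *blurred* if $\sigma(y)>N^{-4}r(y)$, and let $F$ be the set of blurred points. For $y\in F$, let the *cluster* $\mathrm{cl}(y)$ consist of the points of $F$ whose posterior correlation with $y$ is at least $1/2$. For $y\notin F$, put $\mathrm{cl}(y)=\{y\}$.

> **Algorithm 2: Pin$(W,z)$**
>
> 1. Choose a smallest set that meets the closed ball of radius $r(y)$ around every $y$. Add $z$ and call the result $S$.
> 2. While some $y\in F$ has $|\mathrm{cl}(y)|>b$, add $y$ to $S$ and update $\sigma$, $F$ and the clusters.
> 3. Evaluate $f$ on $S$, and let $m$ be the posterior mean.
> 4. Let $z_1$ maximize $m-\beta\sigma$ over $W\setminus F$, with maximum value $\tau$.
> 5. Set $C=\{z_1\}\cup\{y\in W\setminus F: m(y)+\beta\sigma(y)>\tau\}$.

**Exploration.** The clusters are fixed once Pin ends. Each call to Solve below uses the conditional law of $h$ given all values of the landscapes $h_i$ queried so far.

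> **Algorithm 3: Explore$(h,x)$**
>
> Set $y_0=x$ and $Y_0=C\cup\{x\}$. For $j=1,\dots,R$:
>
> 1. Run $\mathrm{Solve}(Y_{j-1},y_{j-1})$ on $h$ to obtain $x'$.
> 2. Evaluate $h$ at $x'$ and on $\Gamma(x')\cap U$. If none of these neighbors is strictly better, **halt** at $x'$.
> 3. Let $y_j$ be a strictly better neighbor in $U$, and set $Y_j=Y_{j-1}\cup\mathrm{cl}(y_j)$.
>
> If there was no halt, return the list $y_1,\dots,y_R$.

### 3.2 Related work

The query complexity of local search has mainly been studied for unrestricted objectives (Aldous, 1983; Aaronson, 2006; Brânzei et al., 2023). On the cube it is $\Theta(2^{n/2}\sqrt n)$ (Zhang, 2009). We know of no earlier subexponential bound that holds for all Gaussian priors.

Average-case and smoothed analyses bound the running time of local search for particular random objectives (Tovey, 1986; Angel et al., 2017; Giannakopoulos et al., 2022). Wu et al. (2023) analyze local BO for smooth kernels on continuous domains. Wüthrich et al. (2021) give kernel-free bounds on the value attained by BO. Addario-Berry and Maillard (2018) prove query lower bounds for reaching high values of a Gaussian process, which is a different task from finding an equilibrium.

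Our upper bound draws on three earlier ideas. Conditioning to reduce correlations is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Paths of correlated Gaussian instances are used in hardness proofs (Gamarnik et al., 2020). Noise separates near-ties in the isolation lemma (Mulmuley et al., 1987) and in random-walk perturbation (Devroye et al., 2013).

Closest to our lower bound is the work of Bitansky and Gerichter (2020). They derive hardness of local search relative to a random oracle from the incremental proofs of work of Döttling et al. (2019). We borrow that plan, including the hash tree with recursively subsampled paths. Their objective checks proofs by a nonlinear test, whereas a GP must be linear in its underlying randomness. Our additions are a linear score that remains sound for approximate hashes and a merging rule that improves the score even for invalid proofs.

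## 4 Sample-Complexity Guarantees

**Theorem 4.1 (Every Gaussian prior).** There is an absolute constant $C_0$ with the following property. Let $N\ge3$, let $G$ be any Gaussian law on $\mathbb R^{\mathcal X}$, and let $z\in\mathcal X$. There is a policy, depending on $G$, $\Gamma$ and $z$, that for $f\sim G$ almost surely returns an exact equilibrium of value at least $f(z)$. Its expected number of noise-free evaluations is at most

$$\Delta\exp\big(C_0\sqrt{\ln N\,\ln\ln N}\big).\tag{2}$$

If instead $f\sim P$ with $\mathrm{KL}(P\|G)<\infty$, the same policy gives the same conclusion with (2) multiplied by $1+\mathrm{KL}(P\|G)$.

The proof is in Appendix A. One consequence is that any distribution on which local search on the cube has expected cost $2^{\Omega(n)}$ has divergence $2^{\Omega(n)}$ from every Gaussian law.

The next theorem shows that (2) cannot be replaced by a polynomial in $\Delta$ and $\log N$.

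**Theorem 4.2 (Hard Gaussian priors).** There is an absolute constant $C_1$ such that the following holds for all integers $K\ge C_1$, $n\ge C_1K^{16}$ and $d\ge2$. Consider $[d]^n$ with single-site changes, and policies making at most $2^K/K^{10}$ noise-free evaluations.

**(a)** There is a centered Gaussian prior with variances at most one under which every such policy returns a $2^{-K}K^{-30}$-equilibrium with probability at most $2^{-K-1}$.

**(b)** There is a finite-dimensional embedding $\varphi$ such that, under the centered prior with kernel $\exp(-\|\varphi(x)-\varphi(x')\|^2/2)$, every such policy returns an exact equilibrium with probability at most $2^{-K}$.

The proof is in Appendix B. Let $T^\star(n,d)$ be the supremum, over Gaussian priors on $[d]^n$, of the least expected cost of finding an exact equilibrium. For fixed $d\ge2$, the two theorems give

$$\exp\big(\Omega(n^{1/16})\big)\le T^\star(n,d)\le\exp\big(O(\sqrt{n\log n})\big).$$

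## 5 Application to Protein Design

We record three theoretical consequences for a fixed alphabet and noise-free evaluations.

**Groups of sites.** Bal et al. consider players that control several sites, in order to capture epistasis. Let $\Gamma(x)$ contain all variants with at most $\ell$ mutations, so that $\Delta\le(nd)^\ell$. For $\ell\le\sqrt{n/\ln n}$, the bound (2) is still $\exp(O(\sqrt{n\log n}))$. The returned sequence is an exact equilibrium simultaneously for every partition of the sites into groups of size at most $\ell$.

**Learned embeddings.** GameOpt is run with an RBF kernel on language-model embeddings, which need not reflect the Hamming geometry. Theorem 4.1 covers every embedding. By Theorem 4.2(b), a polynomial guarantee for exact equilibria would need an assumption on the embedding.

**Directed evolution.** Best responses on the true objective need no surrogate and cost $\mathrm{poly}(n)/\epsilon$, by (1). For small $\epsilon\ge\exp(-cn^{1/16})$, with $c$ a small absolute constant, take the largest $K$ with $2^{-K}K^{-30}\ge\epsilon$. Theorem 4.2(a) then gives the lower bound $\Omega(\epsilon^{-1}/\log^{40}(1/\epsilon))$. In this range, a surrogate cannot improve the exponent of $1/\epsilon$ for all centered priors with variances at most one. For much smaller $\epsilon$, the optimal cost stops growing, by (2).

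### 5.1 Further discussion and limitations

**Noise.** Theorem 4.1 needs exact evaluations, so it does not subsume the guarantee of Bal et al., which allows noise. Theorem 4.2 also applies when independent noise is added, since a policy can simulate that noise.

**Computation.** Ratchet is an existence result with large constants, and it performs unrestricted computations on the prior. For $k=0$ the task is local search for a known objective, which is PLS-complete for objectives given by circuits (Johnson et al., 1988).

**Tightness.** The exponents $1/16$ and $1/2$ do not match. The hard priors are artificial, and we make no claim that protein landscapes resemble them.

## 6 Conclusions

With noise-free evaluations, the Gaussian assumption alone makes exact equilibria subexponentially cheap to find, whatever the kernel. It does not make them polynomially cheap. The main open problems are to determine the correct exponent and to decide whether the upper bound extends to log-concave priors.

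# Appendix

## A Proof of Theorem 4.1

For $N$ below an absolute constant, exhaustive search proves the theorem. We therefore take $N$ large. Fix $W$ with $|W|=s>M$, a Gaussian law on $\mathbb R^W$, and $z\in W$.

### A.1 Pinning

Let $\mathcal E$ be the event that $|f(y)-m(y)|\le\beta\sigma(y)$ for all $y\in W$. By (G2), $\Pr(\mathcal E^c)\le Ne^{-8L}\le N^{-7}$.

**Lemma A.1.** Pin has the following properties.

1. It makes at most $32LM$ evaluations, and every cluster has at most $b$ points.
2. $|C|\le b$ with probability at least $1/2$.
3. On $\mathcal E$, every $U$-equilibrium of value at least $\tau$ is a $W$-equilibrium of value at least $f(z)$.

*Proof.* (1) A uniform sample of $\lceil(s/b)(L+1)\rceil$ points misses a given closed ball with probability at most $e^{-L-1}<1/s$. Hence some set of that size meets all the balls. Since $\mathrm{Var}(f(y)\mid f(x))\le\mathrm{dist}(x,y)^2$, after step 1 we have $\sigma(y)\le r(y)$ for every $y$.

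Each iteration of step 2 multiplies the variances of more than $b$ blurred points by at most $3/4$. A point stops being blurred once its variance is at most $N^{-8}r(y)^2$. It is therefore counted in at most $1+8\ln N/\ln(4/3)\le29L$ iterations. So there are at most $29Ls/b$ iterations, and $|S|\le32Ls/b\le32LM$. The cluster bound is the stopping condition.

(2) By (G2) applied to the prior, with probability at least $1-1/N$,

$$|f(x)-f(y)|\ge N^{-3}\,\mathrm{dist}(x,y)\quad\text{for all }x,y\in W.\tag{3}$$

Assume (3) and $\mathcal E$. Every $x\in C$ satisfies $m(x)-\beta\sigma(x)\le\tau\le m(x)+\beta\sigma(x)$, so $|f(x)-\tau|\le2\beta\sigma(x)$.

Choose $y\in C$ with the largest $\sigma(y)$. If $\sigma(y)=0$, the strict inequality in the definition of $C$ forces $C=\{z_1\}$. Otherwise $r(y)>0$. Since $y$ is not blurred, every $x\in C$ satisfies

$$\mathrm{dist}(x,y)\le N^3|f(x)-f(y)|\le4\beta N^3\sigma(y)\le\frac{4\beta}{N}\,r(y)<r(y).$$

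By the minimality of $r(y)$, fewer than $b$ points lie at distance less than $r(y)$ from $y$.

(3) The point $z$ is evaluated, so $z\notin F$ and $\tau\ge f(z)$. On $\mathcal E$, every $y\in W\setminus U$ has $f(y)\le m(y)+\beta\sigma(y)\le\tau$. ∎

### A.2 One attempt

Condition on the observations of Pin, and assume $|C|\le b$. Now $f|_U\sim\mathcal N(m,\Sigma)$, and $\sigma(y)>0$ for all $y\in F$.

Call a level $\theta$ *attainable* if some randomized policy with budget $B$ returns $x\in U$ with $\Pr(f(x)\ge\theta)\ge1/2$. The level $\tau$ is attainable, by returning $z_1$. The supremum $\theta^\star$ of the attainable levels is finite, because $\max_Uf$ is almost surely finite.

The variables $f(y)$ for $y\in F$ have densities. We can therefore fix $\eta>0$ with

$$\Pr\big(\exists y\in F:\ |f(y)-\theta^\star|\le\eta\big)\le\tfrac14.\tag{4}$$

Choose an attainable level $\theta\ge\max\{\tau,\theta^\star-\eta\}$. The policy $\mathcal A$ in Algorithm 1 is one that attains it.

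**Lemma A.2.** Steps 2–6 of Algorithm 1 make at most $2B$ evaluations. With probability at least $1/(20H)$, they return a $U$-equilibrium of value at least $\tau$.

*Proof.* Consider the stationary chain

$$h_0\sim\mathcal N(m,\Sigma),\qquad h_{i+1}=m+\rho(h_i-m)+\sqrt{1-\rho^2}\,g_{i+1}\quad(0\le i<H),$$

with independent $g_i\sim\mathcal N(0,\Sigma)$. Define the *full run* as follows. Apply $\mathcal A$ to $h_0$ to get $x_0$. For $i=0,\dots,H-1$, run Explore$(h_i,x_i)$. Stop if it halts, and otherwise let $x_{i+1}$ maximize $h_{i+1}$ over its list.

**Step 1: cost.** Every set passed to Solve has size at most

$$(R+2)b\le 2(R+2)s/M\le s/\sqrt M.$$

Each value of $i$ therefore uses at most $R(Q(s/\sqrt M)+\Delta+2)$ evaluations. The full run uses at most $B$ evaluations for $\mathcal A$ and at most $B$ afterwards.

**Step 2: values do not decrease.** The landscapes are jointly Gaussian. By (G1), each call to Solve errs with conditional probability at most $1/N$.

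Suppose that Explore$(h_i,x_i)$ makes no such error. If it halts, it does so at a $U$-equilibrium of $h_i$ with value at least $h_i(x_i)$. If it does not halt, each $y_j$ is a strictly better neighbor of a $Y_{j-1}$-equilibrium, so $y_j\notin Y_{j-1}$. Hence $y_1,\dots,y_R$ lie in $F$, have pairwise correlations below $1/2$ under $\Sigma$, and satisfy $h_i(y_j)>h_i(x_i)$.

The vector $g_{i+1}$ is independent of the run so far. Put $Z_j=g_{i+1}(y_j)/\sigma(y_j)$. By (G3), we may compare these variables with $(\xi_0+\xi_j)/\sqrt2$, where the $\xi_j$ are independent standard normals. With $u=\sqrt{5\ln L}$,

$$\Pr\big(\max_jZ_j\le1\big)\le\Pr(\xi_0\le-u)+\Pr(\xi_1\le u+\sqrt2)^R\le L^{-5/2}+\exp\big(-L^{1/2-o(1)}\big).$$

The right side is $o(1/H)$.

Except with probability $N^{-7}$, we also have $h_i(y)-m(y)\le\beta\sigma(y)$ for all $y$. In that case $Z_j\ge1$ implies

$$h_{i+1}(y_j)-h_i(y_j)\ge\sigma(y_j)\big(\sqrt{1-\rho^2}-(1-\rho)\beta\big)\ge0,$$

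because $\sqrt{1-\rho^2}\ge1/\beta=(1-\rho)\beta$. Thus $h_{i+1}(x_{i+1})\ge h_i(x_i)$.

Over the full run, the exceptional events have total probability at most $HR/N+HN^{-7}+o(1)\le1/20$.

Let $\mathcal S$ be the event $h_0(x_0)\ge\theta$, so that $\Pr(\mathcal S)\ge1/2$. For $i<H$, let $E_i$ be the event that the run halts at a $U$-equilibrium of $h_i$ with value at least $\theta$. Let $E_H$ be the event that it never halts, $x_H\in F$, and $h_H(x_H)\ge\theta$. We have shown that

$$\Pr(\mathcal S\setminus E_H)\le\frac1{20}+\sum_{i<H}\Pr(E_i).\tag{5}$$

**Step 3: the run must sometimes halt.** Suppose, for a contradiction, that $\sum_{i<H}\Pr(E_i)<1/20$.

Since $\mathrm{Cov}(h_i,h_j)=\rho^{|i-j|}\Sigma$, Gaussian regression gives scalars $a_i,a_i'$ with

$$h_i=m+a_i(h_0-m)+a_i'(h_H-m)+\zeta_i,\tag{6}$$

where $\zeta=(\zeta_i)$ is independent of $(h_0,h_H)$. The full run is a fixed function of $h_0$, $h_H$, $\zeta$ and the random seed of $\mathcal A$.

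Let $\Pr'$ be the law obtained by making $h_0$ and $h_H$ independent, while keeping their marginals, formula (6) and this function unchanged. In whitened coordinates, the original pair $(h_0,h_H)$ consists of at most $N$ independent pairs with correlation $\rho^H\le e^{-L}\le1/N$. Its divergence from the product law is therefore at most $-\frac N2\ln(1-N^{-2})\le1/N$. Pinsker's inequality and (5) give

$$\Pr{}'(\mathcal S\setminus E_H)\le\tfrac1{10}+N^{-1/2}\le\tfrac18.$$

The event $\mathcal S$ depends only on $h_0$ and the seed, so $\Pr'(\mathcal S)\ge1/2$. It follows that $\Pr'(E_H\mid\mathcal S)\ge3/4$.

Now consider the following policy for $f$. It privately samples $h_0$ and the seed, conditioned on $\mathcal S$, and samples $\zeta$ independently. It sets $h_H=f|_U$, simulates the full run using (6), and returns $x_H$, or an arbitrary point if the run halts.

This policy knows $h_0$ entirely, so running $\mathcal A$ costs nothing. Every other evaluation costs at most one evaluation of $f$. The policy therefore has budget $B$, and its simulation has law $\Pr'(\cdot\mid\mathcal S)$.

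With probability at least $3/4$, it returns a point of $F$ with value at least $\theta\ge\theta^\star-\eta$. By (4), the returned value exceeds $\theta^\star+\eta$ with probability at least $1/2$. So $\theta^\star+\eta$ is attainable, which contradicts the definition of $\theta^\star$.

**Step 4: conclusion.** The chain is reversible. Given $t$, the landscapes $h_0,\dots,h_t$ in Algorithm 1 thus have the same law as in the full run, and $h_t=f|_U$. Since $\theta\ge\tau$, the algorithm succeeds with probability at least $\frac1H\sum_{t<H}\Pr(E_t)\ge1/(20H)$. ∎

### A.3 The recursion

By Lemmas A.1 and A.2, one attempt returns a $W$-equilibrium of value at least $f(z)$ with probability at least

$$\frac1{40H}-N^{-7}\ge\frac1{50H}.$$

Success can be checked with $\Delta+1$ further evaluations. After a failure the posterior is Gaussian, so we make a new attempt with that posterior as the prior. All of $50HL$ attempts fail with probability at most $e^{-L}\le1/N$. For $s>M$ and large $N$, this gives

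$$Q(s)\le50HL\,(32LM+2B+\Delta+1)\le L^9\big(Q(s/\sqrt M)+\Delta+M\big).$$

For $s\le M$ we have $Q(s)\le M$. Starting from $s=N$, the recursion has depth at most $2\sqrt{L/\ln L}+1$. Hence

$$Q(N)\le2(\Delta+M)(L^9+1)^{2\sqrt{L/\ln L}+1}=\Delta\exp\big(O(\sqrt{L\ln L})\big).$$

The final policy runs $\mathrm{Solve}(\mathcal X,z)$ on the current posterior and checks the answer, repeating until the check succeeds. Each round costs at most $Q(N)+\Delta+2$.

Let $\nu$ be the number of rounds. Under $G$ we have $\Pr(\nu>j)\le N^{-j}$, so $\mathbb E_Ge^\nu\le e/(1-e/N)\le e^2$. The Donsker–Varadhan inequality gives

$$\mathbb E_P\,\nu\le\mathrm{KL}(P\|G)+\ln\mathbb E_Ge^\nu\le\mathrm{KL}(P\|G)+2.$$

This proves the second claim of the theorem, and the case $P=G$ proves the first. ∎

## B Proof of Theorem 4.2

This appendix has its own notation. Take $K$ large, and set

$$a=\frac1{8K},\qquad \delta=\frac{10^{-5}}{K^3},\qquad \lambda=\frac{8K}{\delta^2},\qquad \gamma=\frac{\delta^2}{4\lambda},\qquad c=\sqrt{2/\pi}.$$

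We build a search problem whose states assemble a certificate that a large tree has been explored. Among the states that a policy with few evaluations can find, an unfinished state improves by continuing, and a finished state improves by starting over.

### B.1 Certificates

Take a complete binary tree with $2^K$ leaves. Write $\mathrm{ht}(v)$ for the height of a node, with leaves at height zero, and write $v_{-1},v_{+1}$ for its children.

A *word* is an element of $\{\pm1\}^\lambda$. A *label* is a pair $\ell=(y,s)$ of a word and a sign. A *key* is either a leaf $v$, or a triple $(v,\ell_{-1},\ell_{+1})$ of an internal node and two labels. Each key $\kappa$ has an independent vector $g_\kappa\sim\mathcal N(0,I_\lambda)$. For a real parameter $\vartheta$, put

$$\mathrm{fit}(y,\kappa)=\langle y,g_\kappa\rangle/\lambda-\vartheta.$$

For $j\in[\lambda]$ and $\ell=(y,s)$, a *$j$-path from $(v,\ell)$* is a sequence of word–key pairs, defined recursively.

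- If $v$ is a leaf, it is the single pair $(y,v)$.
- Otherwise it is a pair $(y,\kappa)$, for any key $\kappa=(v,\ell_{-1},\ell_{+1})$, followed by a $j$-path from $(v_e,\ell_e)$, where $e=sy_j$.

A *certificate* $\pi$ at $v$ consists of a label $\ell$ and, for each $j$, a $j$-path $P_j$ from $(v,\ell)$. Its value is

$$\mathrm{val}(\pi)=\frac{2^{\mathrm{ht}(v)}}{\lambda}\sum_{j=1}^\lambda\ \sum_{(y,\kappa)\in P_j}\mathrm{fit}(y,\kappa).$$

Certificates $\pi_{-1},\pi_{+1}$ at the children of $v$ can be merged. Let $\ell_{-1},\ell_{+1}$ be their labels, and let $\kappa=(v,\ell_{-1},\ell_{+1})$. For a word $y$ and a sign $s$, let $\pi^s$ have label $(y,s)$, and let its $j$-th path be $(y,\kappa)$ followed by the $j$-th path of $\pi_{sy_j}$. Across the two signs, each child path is used exactly once. Hence

$$\tfrac12\big(\mathrm{val}(\pi^{-1})+\mathrm{val}(\pi^{+1})\big)=\mathrm{val}(\pi_{-1})+\mathrm{val}(\pi_{+1})+2^{\mathrm{ht}(v)}\,\mathrm{fit}(y,\kappa).\tag{7}$$

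At a leaf $v$, let $\pi^s$ be the unique certificate with label $(y,s)$. Then (7) holds with $\kappa=v$ and no child terms.

### B.2 States and moves

List the $I=2^{K+1}-1$ nodes in post-order. The *frontier* at stage $i\in\{0,\dots,I\}$ consists of those of the first $i$ nodes that have no parent among the first $i$. It has at most $K+1$ nodes, and their subtrees are disjoint.

A *state* $\omega$ consists of a stage $i$, a certificate at each frontier node and, if $i<I$, a *draft* word $y$. When $i<I$, the next node is a leaf or has both children in the frontier. The state thus determines a *current key* $\kappa$ at that node. Define

$$\Phi(\omega)=\sum_{\pi\text{ in }\omega}\mathrm{val}(\pi)+\frac\delta4\cdot\frac{\langle y,g_\kappa\rangle}{\lambda},$$

omitting the last term at stage $I$.

There are three kinds of moves.

- At a stage $i<I$, one coordinate of the draft may be *flipped*.
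- At a stage $i<I$, the state may *advance* with either sign $s$. The certificate $\pi^s$ built from the draft replaces the children's certificates, the stage increases by one, and the new draft, if any, is all ones.
- At stage $I$, the only move is to *reset* to stage $0$ with the all-ones draft.

A state involves at most $(K+1)^2\lambda+1=O(K^9)$ keys. It can be encoded in $p=O(K^2\lambda^2)=O(K^{16})$ bits.

**Lemma B.1.** Suppose that an adaptive procedure reveals the vectors of at most $2^{K-2}$ keys, one at a time. With probability at least $1-2^{-K-2}$, the following holds for every $\vartheta\in[c-10\delta,\,c-3\delta]$ and every state $\omega$. If all keys of $\omega$ and of the states one move away have been revealed, then some move raises $\Phi$ by at least $\gamma$.

*Proof.* Write $\xi_\kappa=\mathrm{sign}(g_\kappa)$. A word $y$ *matches* $\kappa$ if it differs from $\xi_\kappa$ in at most $a\lambda$ coordinates.

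For a set $\mathcal K$ of keys, let $J_{\mathcal K}(v,\ell)$ be the set of indices $j$ for which some $j$-path from $(v,\ell)$ consists entirely of matching pairs with keys in $\mathcal K$. Write $J$ when $\mathcal K$ is the set of all revealed keys, and $J_{<\kappa}$ when it is the set of keys revealed before $\kappa$.

**Step 1: typical keys.** Given the past, a newly revealed $g_\kappa$ is standard Gaussian. Call $\kappa$ *typical* if the following hold.

1. $\big|\,\|g_\kappa\|_1/\lambda-c\,\big|\le\delta$.
2. At most $a\lambda/2$ coordinates of $g_\kappa$ have absolute value at most $a/4$.
3. $\xi_\kappa$ differs in more than $\lambda/4$ coordinates from $\xi_{\kappa'}$ for every earlier key $\kappa'$, and from the word of every label occurring in an earlier key.
4. If $\kappa=(v,\ell_{-1},\ell_{+1})$, then $|\langle\xi_\kappa,\chi\rangle|\le2a\lambda$, where $\chi=\mathbf 1_{J_{<\kappa}(v_{+1},\ell_{+1})}-\mathbf 1_{J_{<\kappa}(v_{-1},\ell_{-1})}$.

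The vector $\chi$ and the words in property 3 are determined by the past. Gaussian concentration and Hoeffding's inequality bound the four failure probabilities by

$$2e^{-\lambda\delta^2/2},\qquad e^{-\lambda a^2/8},\qquad 2^Ke^{-\lambda/8},\qquad 2e^{-2\lambda a^2}.$$

Their sum is at most $6e^{-4K}$. All revealed keys are therefore typical with probability at least $1-2^{-K-2}$, and we assume this from now on. By property 1, every word $y$ and revealed key $\kappa$ satisfy

$$|\langle y,g_\kappa\rangle|/\lambda\le1,\qquad \mathrm{fit}(y,\kappa)\le11\delta.\tag{8}$$

**Step 2: unfinished states.** Let $y$ be the draft and $\kappa$ the current key. If some coordinate has $y_jg_{\kappa,j}\le-\delta/2$, flipping it gains at least $\gamma$.

Otherwise $\langle y,g_\kappa\rangle/\lambda\ge\|g_\kappa\|_1/\lambda-\delta\ge c-2\delta$, so $\mathrm{fit}(y,\kappa)\ge\delta$. By (7), one of the two advances raises the total certificate value by at least $\delta$. By (8), the draft term falls by at most $\delta/2$. The gain is at least $\delta/2\ge\gamma$.

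**Step 3: few paths match.** Let $\nu(v)$ be the fraction of the leaves below $v$ that have been revealed. We claim that for every $(v,\ell)$,

$$|J(v,\ell)|/\lambda\le\nu(v)+2a\,\mathrm{ht}(v).\tag{9}$$

This is immediate at a leaf. Let $v$ be internal, let $\ell=(y,s)$, and suppose that $J(v,\ell)$ is nonempty. Since $2a\le1/4$, property 3 shows that $y$ matches only one revealed key. This key has the form $\kappa=(v,\ell_{-1},\ell_{+1})$.

By property 3 again, if a label occurs in a revealed key, its word cannot match any key revealed later. So along any matching path from $(v_e,\ell_e)$ with revealed keys, the first key was revealed before $\kappa$, and each subsequent key before its predecessor. Hence the set $J_e:=J(v_e,\ell_e)$ equals $J_{<\kappa}(v_e,\ell_e)$ for both signs $e$.

An index $j$ lies in $J(v,\ell)$ exactly when $j\in J_{sy_j}$. Thus

$$|J(v,\ell)|=\frac{|J_{-1}|+|J_{+1}|}{2}+\frac s2\langle y,\chi\rangle.$$

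Matching and property 4 give $|\langle y,\chi\rangle|\le|\langle\xi_\kappa,\chi\rangle|+2a\lambda\le4a\lambda$. Induction on the height proves (9).

**Step 4: finished states.** At the root, $\nu\le1/4$ and $2aK=1/4$. By (9), at least half the paths of a root certificate whose keys are all revealed contain a pair $(y,\kappa)$ that does not match.

By property 2, such a word has the wrong sign in at least $a\lambda/2$ coordinates where $|g_{\kappa,j}|>a/4$. Therefore $\mathrm{fit}(y,\kappa)\le11\delta-a^2/4$. Together with (8), this gives

$$\Phi(\omega)\le2^K\big(11\delta(K+1)-a^2/8\big)\le-\delta.$$

The state after a reset has value at least $-\delta/4$, so the reset gains at least $\gamma$. ∎

### B.3 A centered prior on the cube

We simulate moves by single bit flips, using two registers as is usual in PLS reductions (Johnson et al., 1988).

Fix a $p$-bit encoding of the states in which every string decodes to some state. Regard $\Phi$ and the moves as functions of strings. Index the moves by nonzero elements $q$ of a group $\mathbb F_2^r$ with $\lambda+3\le2^r\le2\lambda+6$. Write $\psi_q(u)$ for the result of move $q$ on the string $u$, with $\psi_q(u)=u$ for $q=0$ and for unused indices.

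A *pointer* has one bit for each nonzero group element. Its value is the sum of the elements whose bits are set. One flip can change it to any other value.

A point $x$ of the cube consists of two string–pointer pairs, a selector bit, and a word $w$. This takes $O(K^{16})$ bits. The selector makes one pair $(u,q)$ *active* and the other pair $(u',q')$ *passive*. Put

$$D(x)=\mathrm{Hamming}\big(u',\psi_q(u)\big)+\mathbf 1\{q'\ne0\}\le p+1.$$

Take one more independent vector $g_\star\sim\mathcal N(0,I_\lambda)$, and set

$$\alpha=\frac{\langle w,g_\star\rangle}{\lambda},\qquad \vartheta=(1-8\delta)\alpha,\qquad A=2^K(K+1)+2,\qquad \eta=\frac{\gamma}{8(p+1)}.$$

With this $\vartheta$ inside $\Phi$, define

$$f(x)=\tfrac12\Phi(u)+\tfrac12\Phi(\psi_q(u))+\alpha\,\big(A-\eta D(x)\big).$$

Each $f(x)$ is a fixed linear function of the Gaussian vectors, so $f$ is a centered GP.

The frontier subtrees are disjoint, so the coefficient of $-\vartheta$ in $\Phi$ lies in $[0,2^K(K+1)]$. The total coefficient of $\alpha$ in $f(x)$ therefore lies in $[1,A]$, and it does not depend on $w$. Thus $f(x)$ is a combination of variables $\langle y,g\rangle/\lambda$ whose absolute coefficients sum to at most $2A$. Its standard deviation is at most $2A/\sqrt\lambda\le2^K$.

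**Proof of part (a).** Consider a policy making at most $2^K/K^{10}$ evaluations of $f$. Give it $g_\star$, and answer each evaluation by revealing all keys of the two states involved. When it returns $x$, also reveal the keys of the active state $u$ and of all states one move from $u$. In total, $O(2^K/K+K^{16})\le2^{K-2}$ keys are revealed.

With probability at least $1-2^{-K-1}$, the conclusion of Lemma B.1 holds and $\big|\|g_\star\|_1/\lambda-c\big|\le\delta$. We show that in this event $x$ is not an $\eta/2$-equilibrium. Suppose that it is.

If $w_jg_{\star,j}<0$, flipping $w_j$ gains at least $2|g_{\star,j}|/\lambda$. Hence $2|g_{\star,j}|\le\lambda\eta/2\le\delta$ for each such $j$. It follows that $\alpha\in[c-2\delta,c+\delta]\subset[3/4,1]$, and so $\vartheta\in[c-10\delta,c-3\delta]$.

If $D(x)>0$, one flip in the passive pair lowers $D$ by one and gains $\alpha\eta>\eta/2$. So $D(x)=0$, which means that $u'=\psi_q(u)$ and $q'=0$.

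By Lemma B.1, some $q^*$ has $\Phi(\psi_{q^*}(u))\ge\Phi(u)+\gamma$. Consider two changes of at most one bit each.

- Flipping the selector gains at least $\frac12\big(\Phi(u')-\Phi(u)\big)-\eta(p+1)$.
- Setting the active pointer to $q^*$ gains at least $\frac12\big(\Phi(\psi_{q^*}(u))-\Phi(u')\big)-\eta(p+1)$.

The two gains sum to at least $\gamma/2-2\eta(p+1)=\gamma/4>\eta$. One of them exceeds $\eta/2$, which is a contradiction.

The process $2^{-K}f$ has variances at most one, and $\eta/2=\Omega(K^{-29})\ge K^{-30}$ for large $K$. To pass to $[d]^n$, map each letter to a bit by a fixed surjection and ignore the surplus sites. Every bit flip is then realized by a single-site change. ∎

**Proof of part (b).** Let $f$ now denote the process from part (a), and let $\epsilon=2^{-K}K^{-30}$. Write its kernel as $\langle e(x),e(x')\rangle$ with $\|e(x)\|\le1$.

For $t>0$, let $r_t$ be a centered GP with kernel

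$$\exp\big(t^2\langle e(x),e(x')\rangle\big)-1-t^2\langle e(x),e(x')\rangle,$$

which is positive semidefinite by its power series. Let $\xi$ be standard normal, with $f$, $r_t$ and $\xi$ independent. The process

$$f_t(x)=e^{-t^2\|e(x)\|^2/2}\big(\xi+tf(x)+r_t(x)\big)$$

has kernel $\exp(-t^2\|e(x)-e(x')\|^2/2)$.

As $t\to0$, the prefactor is $1+O(t^2)$ and $r_t(x)$ has standard deviation $O(t^2)$. The domain is finite, so for small enough $t$,

$$\Pr\Big(\max_x\big|(f_t(x)-\xi)/t-f(x)\big|>\epsilon/2\Big)\le2^{-K-1}.$$

Outside this event, every exact equilibrium of $f_t$ is an $\epsilon$-equilibrium of $f$. A policy for $f$ can sample $\xi$ and $r_t$ privately and simulate each evaluation of $f_t$ with one evaluation of $f$. Part (a) therefore gives the claim with $\varphi=te$. ∎
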